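# Exponential Horizon Lower Bounds for Black-Box Learning and Imitation of Population-Aware Mean Field Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated equilibria are a standard way around the hardness of Nash equilibria in Mean Field Games (MFGs). We show that this advantage disappears over long horizons when agents can observe the current population distribution.

For two-action games of horizon $T$ accessed through a simulator, reaching a suitable inverse-polynomial equilibrium gap requires $2^{\Omega(T)}$ queries in the worst case, and $2^{O(T\log T)}$ queries suffice. The lower bound places no restriction on the mediator's memory, signal space or support. It persists when the learner receives $2^{cT}$ demonstrations, for a small constant $c>0$, from a population-aware expert whose gap is at most $2^{-T}$.

Without demonstrations, even coarse equilibria of inverse-polynomial accuracy require $2^{T^{\Omega(1)}}$ queries. When rewards are given by a program, sampling one episode of either kind of equilibrium at such accuracy is PPAD-hard under randomized reductions.

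The proofs rest on a dichotomy: a mediator must either reveal a Brouwer fixed point or act unpredictably, and its unpredictability can then serve as the verifier's coins in an interactive proof.

## 1 Introduction

Nash equilibria of finite-horizon MFGs are PPAD-hard to compute [22]. Coarse correlated equilibria, in contrast, can be learned by regret minimization in every MFG [18]. The learned mediator picks one of polynomially many population flows at the start of the game. The guarantee is against agents who cannot see which flow was picked.

Zhao et al. [23] argued that real mediators, such as routing services, issue signals over time. They introduced the Adaptive Mean Field Correlated Equilibrium (AMFCE), which requires obedience at every realized population distribution $\mu_t$. They then studied how to recover such an equilibrium from demonstrations, with guarantees polynomial in the horizon. Their guarantee assumes that training has already made an adversarial objective small.

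This leaves the basic question open: **can an adaptive equilibrium be learned at a cost polynomial in the horizon, with or without demonstrations?**

It is not enough to show that equilibria need a large support. A mediator that draws one fresh bit per step already generates $2^T$ flows at no cost. A lower bound must therefore apply to arbitrary sampling procedures.

We prove such a bound. The hard games have two actions, polynomially many states, deterministic population-independent transitions, and bounded 1-Lipschitz rewards. All lower bounds are for a suitable inverse-polynomial accuracy.

- **The exponent is linear in the horizon, up to a logarithm.** Learning an adaptive equilibrium from a simulator takes $2^{\Omega(T)}$ queries, and $2^{O(T\log T)}$ suffice (Theorems 4.4 and 5.1).
- **Imitation does not remove the barrier.** The lower bound holds with $2^{cT}$ complete demonstrations from a population-aware expert of gap at most $2^{-T}$ (Theorem 5.1).
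- **Coarse equilibria are also hard.** Without demonstrations, low exploitability against population-aware policies takes $2^{T^{\Omega(1)}}$ queries (Theorem 5.2).
- **Hardness survives access to the code.** For rewards given by a program, sampling a single episode is PPAD-hard under randomized reductions (Theorem 5.3).

## 2 Related work

**Mean field imitation learning.** Ramponi et al. [20] bound the exploitability of an imitated policy by its imitation error. Zhao et al. [23] consider time-varying correlated signals. Lambrecht and Laurière [16] consider population-aware policies under common noise. We ask instead what it costs to reach low exploitability by any method, even with access to the reward.

**Complexity of correlated equilibria.** Mean field correlated equilibria are developed in [7, 18], and learning algorithms appear in [8, 18]. Deviations that observe a random flow appear in Lacker's weak equilibria [15]. The hardness results of Yardim, Goldman and He [22] concern Nash equilibria.

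The closest hardness results for correlated notions concern finite-player Markov games [12], incomplete-information games [19] and polytope games [2]. They bound the number of components in the output mixture. Our bounds have no such restriction.

**Techniques.** We use several known tools:

- the sum-check protocol [17];
- the idea of paying a prover for predictions [4];
- shifted grids, which make rounding compatible with continuity [11];
- algebraic query arguments in the style of [1, 9, 14];
- a martingale argument in the style of Aumann and Maschler [3].

Choudhuri et al. [10] connect sum-check to PPAD by obtaining its challenges from a cryptographic hash function. The new step here is to obtain the challenges from the equilibrium itself, with no cryptographic assumption and no common noise in the game.

## 3 Preliminaries

### 3.1 Mean field games

A game has finite state and action spaces $\mathcal S,\mathcal A$, times $0,\dots,T$, and an initial distribution $\mu_0$. Its kernels are $P_t(\cdot|s,a,\mu)$ and its undiscounted rewards are $r_t(s,a,\mu)\in[-1,1]$.

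A sequence of decision rules $\pi_t:\mathcal S\to\mathcal P(\mathcal A)$ determines a flow and action values:

$$\mu_{t+1}=\sum_{s,a}\mu_t(s)\pi_t(a|s)P_t(\cdot|s,a,\mu_t),$$

$$Q_t(s,a)=r_t(s,a,\mu_t)+\sum_{s',a'}P_t(s'|s,a,\mu_t)\,\pi_{t+1}(a'|s')\,Q_{t+1}(s',a').$$

The last sum is absent at $t=T$. A *query* at $(t,\mu)$ returns the full tables $r_t(\cdot,\cdot,\mu)$ and $P_t(\cdot|\cdot,\cdot,\mu)$.

### 3.2 Fixed points and regret

Let $f:[0,1]^n\to[0,1]^n$ be $\lambda$-Lipschitz in $\ell_\infty$. Call $y$ a *solution* if $\|f(y)-y\|_\infty\le\alpha$.

**Fact 3.1** (Babichenko [5], extending [13]). There are constants $\alpha,\lambda,c_0>0$ such that the following holds for large $n$. A randomized algorithm that finds a solution of every such $f$ with probability at least $1/10$ needs $2^{c_0n}$ evaluations of $f$.

The constant $1/10$ is immaterial, since solutions can be checked.

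**Fact 3.2** (Rubinstein [21]). For some constants $\alpha,\lambda$, finding a solution of an explicitly given piecewise linear $f$ is PPAD-hard.

Indeed, constant-accuracy Nash equilibrium is PPAD-hard in two-action polymatrix games of degree three. Take $f_i(y)$ to be $y_i$ plus player $i$'s payoff difference, clipped to $[0,1]$.

**Fact 3.3** (Blum and Mansour [6]). A deterministic algorithm has swap regret $O(G\sqrt{K|\mathcal A|\log|\mathcal A|})$ on every sequence of $K$ payoff vectors in $[-G,G]^{\mathcal A}$.

## 4 Problem formulation

### 4.1 Mediators and equilibrium gaps

**Definition 4.1 (Mediator).** A mediator is any probability law on sequences $(\pi_0,\dots,\pi_T)$. Given the sequence, each agent at state $s$ at time $t$ receives an independent private recommendation from $\pi_t(\cdot|s)$.

**Definition 4.2 (Gaps).** The *adaptive gap* of a mediator is

$$\sum_{t=0}^T\sup_u\ \mathbb E\sum_{s,a}\mu_t(s)\pi_t(a|s)\big[Q_t(s,u(s,a,\mu_t))-Q_t(s,a)\big],$$

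where $u$ ranges over measurable maps into $\mathcal A$.

The *blind gap* is the same quantity with $u$ not allowed to depend on $\mu_t$.

The *coarse gap* is the largest expected gain, relative to obedience, of one agent who ignores all recommendations and follows a policy $\hat\pi_t(a|s,\mu_t)$.

In [23], signals $z_t$ are drawn independently and the policy has the form $\pi_t(a|s,z_t)$. Such a profile is a mediator, and an undiscounted AMFCE has adaptive gap zero. Definition 4.1 also allows memory, secrets and foresight, which only makes a lower bound stronger.

### 4.2 Learners

A *population-aware expert* draws i.i.d. signals $z_t$ from a finite set and uses a policy $\pi_t(a|s,z_t,\mu_t)$. A *demonstration* is a complete episode $(z_t,\pi_t,\mu_t)_{t\le T}$.

**Definition 4.3 (Learner).** A learner with budget $N$ receives $N$ independent demonstrations and makes at most $N$ queries. It then outputs a randomized procedure. Each run of the procedure uses fresh randomness, makes at most $N$ further queries, and returns a sequence $(\pi_0,\dots,\pi_T)$. The law of that sequence is the *learned mediator*.

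Computation time and memory are unrestricted.

### 4.3 Upper bounds

**Theorem 4.4.** *Let $T\ge2$ and $\varepsilon\in(0,1]$. In every game, without demonstrations:*

1. *$\mathrm{poly}(|\mathcal S|,|\mathcal A|,T,1/\varepsilon)$ queries suffice to find a mediator with blind gap at most $\varepsilon$.*
2. *$(|\mathcal A|T/\varepsilon)^{O(T)}$ queries suffice to find a mediator whose adaptive and coarse gaps are both at most $\varepsilon$.*

Both parts are routine applications of regret minimization, proved in Appendix A.1. The next section shows that the exponential in part 2 is necessary.

## 5 Lower bounds for learning and imitation

### 5.1 Main results

Call a game *simple* if it has two actions, deterministic transitions independent of $\mu$, and rewards in $[-1,1]$ that are 1-Lipschitz in $\mu$ for the $\ell_1$ norm.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for every large $T$, there is a family of simple games of horizon $T$ with at most $T^C$ states and the following properties.*

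1. *Each game has a population-aware expert with adaptive gap at most $2^{-T}$.*
2. *For every learner with budget at most $2^{cT}$, there is a game in the family on which, given demonstrations of that expert, the learned mediator has adaptive gap at most $T^{-C}$ with probability less than $1/2$.*

**Theorem 5.2.** *There are constants $c,C>0$ such that the following holds for every large $T$. For every learner without demonstrations and with budget at most $2^{T^c}$, there is a simple game of horizon $T$ with at most $T^C$ states on which the learned mediator has coarse gap at most $T^{-C}$ with probability less than $1/2$.*

**Theorem 5.3.** *Consider simple games with explicit transitions and rewards given by a polynomial-time program. Suppose a randomized algorithm, in time polynomial in the input size and $1/\varepsilon$, outputs one sequence of decision rules whose law has adaptive gap at most $\varepsilon$. Then every problem in PPAD can be solved in randomized polynomial time. The same holds for the coarse gap.*

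A learner may ignore its demonstrations, so Theorem 5.1 also applies to computing an approximate AMFCE of the form in [23] from a simulator. Its imitation statement uses an expert that reads $\mu_t$, which the experts of [23] do not. It therefore does not contradict their conditional bound.

### 5.2 The hard game

The game alternates between two kinds of agents. *Coin* agents play a game whose Nash equilibria are fixed points of $f$. A mediator that does not reveal a solution must randomize their play. *Claim* agents predict the messages of a sum-check protocol whose challenges are hashes of that play.

**Sequential binary games.** Let $\mathcal V$ be a set of types of equal mass. The states are $\mathcal V\times\{0,1\}$, and type $v$ starts at $(v,0)$. At one time $\tau(v)<T$, its action overwrites its bit. At all other times its state is unchanged.

Put $x_v=\min\{1,|\mathcal V|\mu_T(v,1)\}$. On every actual flow, this is the fraction of type $v$ that chose 1.

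Let $g_v:[0,1]^{\mathcal V}\to[-1,1]$ be $\Lambda$-Lipschitz in $\ell_1$, with $\Lambda\ge1$. The only reward is

$$r_T((v,b),a,\mu_T)=\frac{b\,g_v(x)}{\Lambda|\mathcal V|}.$$

This game is simple. Observing $\mu_t$ amounts to observing $\mathcal F_t=\sigma(x_v:\tau(v)<t)$.

Call a law of $x$ *$\eta$-obedient* if

$$\sum_v\mathbb E\big[\mathbf 1_{E_v}(y_v-x_v)\,g_v(x)\big]\le\eta\tag{1}$$

for all $\mathcal F_{\tau(v)}$-measurable events $E_v$ and bits $y_v$. The deviation "play $y_v$ on $E_v$, and otherwise obey" shows that

$$\text{adaptive gap}\le\frac{\eta}{\Lambda|\mathcal V|^2}\quad\Longrightarrow\quad\text{the law of }x\text{ is }\eta\text{-obedient}.\tag{2}$$

**Parameters.** Fix constants $\alpha\le1\le\lambda$ and a map $f$ as in Section 3.2. Let $m,d$ be positive integers. Let $M\ge\max\{n,m,d\}$ be an integer exceeding a sufficiently large constant that depends only on $\alpha,\lambda$. Choose a prime $q\in[M^{20},2M^{20}]$ and set

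$$\ell=\frac{\alpha}{4(\lambda+1)},\quad\delta=\frac{\alpha^2}{8},\quad B=\Big\lceil\frac{\ln q}{\delta}\Big\rceil\le M,\quad\Theta=M^4,\quad\beta=\frac1{qM^2},\quad\eta=M^{-10}.$$

Let $\varphi$ be a polynomial over $\mathbb F=\mathbb F_q$ in $m$ variables, of degree at most $d$ in each. Let $H\subseteq\mathbb F$.

**Types.** A *thread* is a pair $e=(\theta,\sigma)\in\{0,\dots,\Theta-1\}\times\mathbb F$. The game has $m$ rounds of $B+1$ steps each, followed by idle steps if $T>m(B+1)$.

- At the first step of round $j$, all claim types $(e,j,u,a)$ move, where $e$ is a thread and $u,a\in\mathbb F$.
- At each of the other $B$ steps $t$, the coin types $(t,1),\dots,(t,n)$ move. Their play is a *block* $x^t\in[0,1]^n$.

Thus $|\mathcal V|=\mathrm{poly}(M)$. The coin payoffs are

$$g_{(t,i)}(x)=f_i(x^t)-x^t_i.$$

**Challenges.** Fix a thread $(\theta,\sigma)$. List the coin coordinates of round $j$ as $y_0,\dots,y_{nB-1}$, and define

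$$\omega_i=\lfloor y_i/\ell+\theta/\Theta\rfloor,\qquad \xi_j=\sum_i\omega_i\sigma^i\in\mathbb F.$$

The rounding partitions $[0,1]^n$ into *$\theta$-cells* of diameter at most $\ell$. The correct message of round $j$ is the polynomial

$$h_j(u)=\sum_{y\in H^{m-j}}\varphi(\xi_1,\dots,\xi_{j-1},u,y).$$

It is determined before round $j$ begins. For $j<m$ it satisfies $h_j(\xi_j)=\sum_{u\in H}h_{j+1}(u)$.

To remove the discontinuities of rounding, put

$$\chi_\theta(x)=\min\Big\{1,\ 2\Theta\min_y\operatorname{dist}(y/\ell+\theta/\Theta,\mathbb Z)\Big\},$$

where $y$ ranges over all coin coordinates. There are at most $M^3$ of them, and each forces $\chi_\theta<1$ for at most one $\theta$. Hence, for every $x$,

$$\chi_\theta(x)=1\ \text{ for all but a }1/M\text{ fraction of the shifts }\theta.\tag{3}$$

**Decoding.** Let $\zeta_1,\dots,\zeta_m$ be independent uniform thresholds in $(0,1)$. In thread $e$ and round $j$, the claim $(u,a)$ is *made* if $x_{(e,j,u,a)}>\zeta_j$. It is *true* if $a=h_j(u)$.

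The *margin* of a polynomial $p$ is the number of made claims with $a=p(u)$, minus the number with $a\ne p(u)$. Let $p_j$ be the polynomial of degree at most $d$ with margin greater than $d$, or $\bot$ if there is none. It is unique: two distinct such polynomials agree on at most $d$ claims, so their margins sum to at most $2d$.

Set $w_m=\varphi(\xi_1,\dots,\xi_m)$, and work backwards:

$$w_{j-1}=\begin{cases}\sum_{u\in H}p_j(u)&\text{if }p_j\ne\bot\text{ and }p_j(\xi_j)=w_j,\\ \bot&\text{otherwise.}\end{cases}$$

The claim payoffs are

$$g_{(e,j,u,a)}(x)=\chi_\theta(x)\,\Pr_\zeta[\xi_j=u,\ w_j=a]-\beta.\tag{4}$$

A claim therefore costs $\beta$, and pays only if its point is challenged and the later rounds certify its value.

**Lemma 5.4.** *All payoffs lie in $[-1,1]$ and are $\Lambda$-Lipschitz in $\ell_1$, where $\Lambda=2\Theta/\ell$. A query can be answered with $\mathrm{poly}(M)$ evaluations of $f$ and $\varphi$. At rational inputs, the remaining computation takes polynomial time.*

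The proof is in Appendix A.2.

### 5.3 The dichotomy

From now on, probabilities are over $x$, a uniform thread and the thresholds, drawn independently.

**Proposition 5.5.** *Suppose the law of $x$ is $\eta$-obedient, and the probability that some block is a solution of $f$ is at most $\eta$. Then:*

1. *Let $U\subseteq\mathbb F$ be determined by the thread, the thresholds and the play before the first block of round $j$. With $\kappa=2M^2/q$,*
$$\Pr[\xi_j\in U]\le\sqrt{\kappa\,\mathbb E|U|}+M^{-9}.$$
2. *With probability at least $0.99$, $p_j=h_j$ for every $j$.*

Part 1 says that the mediator cannot steer the challenges. Part 2 says that it must then supply correct values of exponentially large sums. The main difficulty is that an approximate equilibrium may misbehave on rare histories, and these errors could multiply from round to round. Under the payoff (4) they only add up. The proof is in Appendix A.3.

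The expert randomizes the blocks and supplies the sums, without having to search for a fixed point.

**Proposition 5.6.** *The game has a population-aware expert with adaptive gap at most $2^{-T}$. After $O(4^T)$ evaluations of $f$, each demonstration can be generated from blocks drawn independently of $\varphi$, together with the values $h_j(u)$ along those blocks, for all threads, rounds and $u\in\mathbb F$.*

The proof is in Appendix A.4. Appendices A.5–A.7 derive the three main theorems.

## 6 Conclusion

When deviating agents can observe the population distribution, the worst-case query cost of an inverse-polynomially accurate correlated equilibrium rises from polynomial to exponential in the horizon. Neither a richer mediator nor $2^{cT}$ demonstrations from a population-aware expert avoids this. Polynomial-horizon guarantees in this setting need assumptions beyond Lipschitz rewards and population-independent dynamics.

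Two questions remain open here: the logarithmic factor in the exponent, and whether the coarse lower bound survives demonstrations.

## A Proofs

### A.1 Proof of Theorem 4.4

**Part 1.** Run one copy of the algorithm of Fact 3.3 for each pair $(t,s)$. In iteration $i$, the copies propose a sequence $\pi^i$. Compute its flow and action values with $T+1$ queries, and give copy $(t,s)$ the payoff vector $\mu^i_t(s)Q^i_t(s,\cdot)$.

The blind gap of the uniform mixture of $\pi^1,\dots,\pi^K$ is the sum of the average swap regrets. It is at most $\varepsilon$ for polynomial $K$.

**Part 2.** We define a recursion at $(t,\mu)$ that returns a continuation mediator and its expected value vector in $\mathbb R^{\mathcal S}$. At time $T+1$ it returns zero.

Otherwise, query $(t,\mu)$ and start one regret minimizer per state. In iteration $i\le K$, the minimizers propose a decision rule $\pi^i$. Call the recursion at the resulting next distribution, obtaining a value vector $V^i$. Give state $s$ the payoffs

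$$Q^i(s,a)=r_t(s,a,\mu)+\sum_{s'}P_t(s'|s,a,\mu)V^i(s').$$

The returned mediator draws $i$ uniformly, uses $\pi^i$, and follows the $i$-th continuation.

For $K=\mathrm{poly}(|\mathcal A|,T,1/\varepsilon)$, every swap at every node and state gains at most $\varepsilon/(T+1)$. Summing over time bounds the adaptive gap by $\varepsilon$.

For a coarse deviation with states $\hat s_t$ and actions $\hat a_t$, the gain telescopes to

$$\sum_t\mathbb E\Big[Q_t(\hat s_t,\hat a_t)-\sum_a\pi_t(a|\hat s_t)Q_t(\hat s_t,a)\Big].$$

Given the current node, $(\hat s_t,\hat a_t)$ is independent of the mediator's present and future draws. Each term is thus at most $\varepsilon/(T+1)$, by the bound for constant swaps.

The recursion makes at most $(T+1)K^T$ queries. ∎

### A.2 Proof of Lemma 5.4

The range of the payoffs is clear, and coin payoffs are $(\lambda+1)$-Lipschitz.

Changing one claim coordinate by $s$ changes the probability in (4) by at most $|s|$. As a function of one coin coordinate, that probability is constant between consecutive grid points of shift $\theta$. The factor $\chi_\theta$ vanishes at those points and is $(2\Theta/\ell)$-Lipschitz. So (4) is $\Lambda$-Lipschitz in each coordinate, and hence in $\ell_1$.

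A query needs $f$ at $mB$ points and $\varphi$ at one point per thread.

To find $p_j$, first discard every $u$ at which two or more claims are made. This does not decrease any margin. If $n'$ claims remain, a polynomial with margin greater than $d$ disagrees with fewer than $(n'-d)/2$ of them. The Berlekamp–Welch algorithm therefore finds it, and its original margin can then be checked.

Each $\zeta_j$ matters only through which of at most $q^2+1$ intervals contains it. Since $w_j$ is independent of $\zeta_j$, the law of $w_{j-1}$ on $\mathbb F\cup\{\bot\}$ can be computed from that of $w_j$ in polynomial time. ∎

### A.3 Proof of Proposition 5.5

**Step 1: each block is unpredictable.** Call a cell, of any shift, *unsolved* if it contains a point that is not a solution. For a coin time $t$, let $D_t\in\mathcal F_t$ be the event that some unsolved cell contains $x^t$ with conditional probability greater than $1-\delta$.

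On $D_t$, take the first such cell and a non-solution $y^\circ$ in it. Choose $i$ with $|f_i(y^\circ)-y_i^\circ|>\alpha$. Throughout the cell, $f_i(y)-y_i$ keeps its sign and has absolute value at least $\alpha-(\lambda+1)\ell=3\alpha/4$.

Let $b=1$ if this sign is positive, and $b=0$ otherwise. Since $f_i(y)\in[0,1]$, on the cell we have

$$(b-y_i)(f_i(y)-y_i)\ge(f_i(y)-y_i)^2\ge4\delta.$$

Off the cell, the left side is at least $-1$. Switching type $(t,i)$ to $b$ therefore has conditional gain at least $4\delta(1-\delta)-\delta\ge\delta$. By (1),

$$\sum_t\Pr[D_t]\le\eta/\delta.$$

Let $C_j$ be the event that in round $j$ no $D_t$ occurs and no block is a solution. Then

$$\Pr[C_j^c]\le\eta+\eta/\delta\le M^{-9}.$$

**Step 2: the challenges are spread out.** Fix $\theta$ and condition on the play before the first block of round $j$. Let $\rho(\omega)$ be the conditional probability that $C_j$ holds and the rounded coordinates of the round form the word $\omega$.

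For any fixed cell, consider the event that $D_t$ fails and $x^t$ is a non-solution in that cell. Its probability given $\mathcal F_t$ is at most $1-\delta$. Applying this to the $B$ blocks in turn gives

$$\rho(\omega)\le(1-\delta)^B\le1/q.$$

The entries of $\omega$ are nonnegative integers smaller than $q$. Two distinct words thus have the same hash for at most $nB$ seeds $\sigma$. Let $\rho_\sigma(u)$ be the total weight of the words that hash to $u$. Then

$$\mathbb E_\sigma\sum_u\rho_\sigma(u)^2\le\sum_\omega\rho(\omega)^2+\frac{nB}{q}\le\kappa.$$

By Cauchy–Schwarz,

$$\Pr[C_j,\ \xi_j\in U]=\mathbb E\sum_{u\in U}\rho_\sigma(u)\le\sqrt{\kappa\,\mathbb E|U|}.$$

This proves part 1. In particular, if $U_1,\dots,U_m$ are such sets for the respective rounds, each of size at most $M$, then

$$\Pr[\exists j:\xi_j\in U_j]\le M\big(\sqrt{\kappa M}+M^{-9}\big)\le M^{-7}.\tag{5}$$

**Step 3: wrong values are rarely certified.** Say that $w_j$ is *wrong* if $w_j\notin\{\bot,h_j(\xi_j)\}$. The value $w_m$ always equals $h_m(\xi_m)$.

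Suppose $j\ge1$ is the largest index with $w_j$ wrong. Then $p_{j+1}\ne\bot$ and

$$p_{j+1}(\xi_{j+1})=w_{j+1}=h_{j+1}(\xi_{j+1}).$$

However, $p_{j+1}\ne h_{j+1}$, because their sums over $H$ differ.

Let $U_i=\{u:p_i(u)=h_i(u)\}$ if $p_i\notin\{\bot,h_i\}$, and let $U_i=\emptyset$ otherwise. This set has at most $d$ elements and is determined before the blocks of round $i$. By (5),

$$\Pr[\text{some }w_j\text{ is wrong}]\le M^{-7}.\tag{6}$$

**Step 4: few false claims are made.** Let $\nu_j$ be the number of false claims made in round $j$.

Apply (1) to the deviation in which every claim type of round $j$ plays 0 whenever its claim is false. This is admissible because $h_j$ is determined before the round. Given $x$, each claim is made with probability equal to its coordinate of $x$. Averaging (4) over threads therefore gives

$$\beta\,\mathbb E\nu_j-\Pr[w_j\text{ is wrong}]\le\eta.$$

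With (6), this yields

$$\mathbb E\nu_j\le2M^{-7}/\beta=2qM^{-5}.\tag{7}$$

**Step 5: the challenged true claim is usually made.** Let $R_j$ be the set of $u$ whose true claim is made in round $j$. Let

$$A_j=\{\chi_\theta=1,\ w_j=h_j(\xi_j)\}.$$

Apply (1) to the deviation in which every claim type of round $j$ plays 1 whenever its claim is true. There are $q$ true claims per thread, so

$$\mathbb E\big[\big(1-x_{(e,j,\xi_j,h_j(\xi_j))}\big)\mathbf 1_{A_j}\big]-\beta q\le\eta.$$

Given $x$ and $e$, the first factor is the probability over $\zeta_j$ that $\xi_j\notin R_j$. The event $A_j$ does not depend on $\zeta_j$. Hence

$$\Pr[A_j,\ \xi_j\notin R_j]\le M^{-2}+M^{-10}.\tag{8}$$

**Step 6: decoding succeeds.** The margin of $h_j$ is $|R_j|-\nu_j$. So $p_j\ne h_j$ implies $|R_j|\le\nu_j+d$.

Let $U=R_j$ if this last inequality holds, and let $U=\emptyset$ otherwise. By (7), $\mathbb E|U|\le3qM^{-5}$. Part 1 and (8) now give

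$$\Pr[A_j,\ p_j\ne h_j]\le M^{-2}+M^{-10}+\sqrt{6M^{-3}}+M^{-9}\le3M^{-3/2}.$$

If $\chi_\theta=1$ and $j$ is the largest index with $p_j\ne h_j$, then $A_j$ holds. Using (3), we conclude that

$$\Pr[\exists j:p_j\ne h_j]\le M^{-1}+3M^{-1/2}\le0.01.\qquad∎$$

### A.4 Proof of Proposition 5.6

**Coin types.** Run the algorithm of Fact 3.3 with two actions for each $i\le n$. In iteration $s$, let $y^s_i$ be its probability of action 1, and give it the payoff vector $(0,\ f_i(y^s)-y^s_i)$.

After $K=O(4^T)$ iterations, every average swap regret is at most $2^{-T}$. The expert draws $z_t$ uniformly from $\{1,\dots,K\}$ and, at coin times, plays $x^t=y^{z_t}$.

**Claim types.** For each thread, define sets $R_m,\dots,R_1$ backwards by

$$R_j=\Big\{u:\ \mathbb E\big[\chi_\theta\,\mathbf 1\{\xi_j=u,\ |R_i|>d\text{ for all }i>j\}\ \big|\ \text{blocks of rounds}<j\big]>\beta\Big\}.$$

Each $R_j$ is a function of the earlier blocks, and this function does not depend on $\varphi$.

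The expert recommends 1 exactly to the claim types $(e,j,u,h_j(u))$ with $u\in R_j$. It recommends 0 to all other claim types and wherever actions have no effect. Since $\mu_t$ records the earlier blocks, this is a population-aware expert. It also has the stated simulation property.

**The gap.** Only true claims are made. So $p_i=h_i$ if $|R_i|>d$, and $p_i=\bot$ otherwise. It follows that $w_j=h_j(\xi_j)$ if $|R_i|>d$ for all $i>j$, and $w_j=\bot$ otherwise.

A false claim thus has payoff $-\beta$. A true claim has positive conditional expected payoff exactly when $u\in R_j$. Claim recommendations are determined by $\mu_t$, so no claim type can gain by deviating.

A coin payoff depends only on the current block, which is independent of $\mu_t$. So each coin type gains at most $2^{-T}$. Averaging over types bounds the adaptive gap by $2^{-T}$. ∎

### A.5 Proof of Theorem 5.1

Take $\alpha,\lambda$ from Fact 3.1 and set

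$$M=n=T^2,\qquad |H|=T,\qquad d=2T-2,\qquad k=\Big\lfloor\frac{T}{2(B+1)}\Big\rfloor,\qquad m=2k.$$

The family consists of the games of Section 5.2 for all $f$ and $\varphi$. Part 1 of the theorem is Proposition 5.6.

Since $B=O(\log T)$, we have $T^k\ge2^{2cT}$ for some constant $c>0$. Choose $C$ so that $|\mathcal V|\le T^C$ and $T^{-C}\le\eta/(\Lambda|\mathcal V|^2)$. By (2), part 2 follows from the next lemma.

**Lemma A.1.** *No learner with budget $N\le2^{cT}$ produces an $\eta$-obedient law with probability at least $1/2$ on every game of this family.*

*Proof.* Suppose such a learner exists. Draw $\varphi$ uniformly among the polynomials of degree at most $d$ in each variable.

**Step 1: choosing $f$.** Consider the following algorithm for finding a solution of $f$. It draws $\varphi$ itself, simulates the demonstrations and runs the learner. It then draws $1/\eta$ episodes from the learned mediator and tests every block.

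By Lemma 5.4 and Proposition 5.6, this algorithm evaluates $f$ at most

$$O(4^T)+N\,\mathrm{poly}(T)<2^{c_0n}$$

times. By Fact 3.1, there is an $f$ on which it succeeds with probability less than $1/10$. Fix this $f$.

If a learned mediator produces a solution with probability above $\eta$, the algorithm finds one with probability at least $1-1/e>1/2$. Such mediators therefore occur with probability less than $1/5$. Hence, with probability at least $3/10$, the learned mediator satisfies both hypotheses of Proposition 5.5. Call such a mediator *good*.

**Step 2: what the demonstrations reveal.** Let $\mathcal P_k$ be the space of polynomials in $k$ variables of degree at most $d$ in each. Then $\varphi\in\mathcal P_k\otimes\mathcal P_k$.

The demonstrations are determined by their signals and at most $N\,\mathrm{poly}(T)$ values $h_j(u)$. Each such value is a linear functional of $\varphi$ of product form $L'\otimes L''$, because every variable is either evaluated or summed over $H$.

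Let $W\subseteq\mathcal P_k^*$ be the span of the first factors $L'$. For large $T$, we have $\dim W<T^k$.

**Step 3: a good mediator leaves $W$.** Fix $\varphi$, the demonstrations and a good mediator. Draw one episode, one thread and the thresholds. Write $\xi=(\xi_1,\dots,\xi_k)$, and let $\mathrm{ev}_\xi\in\mathcal P_k^*$ be evaluation at $\xi$.

For a prefix $\mathbf u\in\mathbb F^i$, define

$$W_{\mathbf u}=\{L\in\mathcal P_{k-i}^*:\ \mathrm{ev}_{\mathbf u}\otimes L\in W\}.$$

Evaluations at $T$ distinct points are linearly independent on $\mathcal P_1$. So, for any $T$ distinct values of $u$, the subspaces $\mathrm{ev}_u\otimes W_{\mathbf u,u}$ form a direct sum inside $W_{\mathbf u}$. Fewer than $T$ values of $u$ can therefore satisfy

$$\dim W_{\mathbf u,u}>\frac{\dim W_{\mathbf u}}{T}.$$

By (5), with probability at least $1-M^{-7}$, none of $\xi_1,\dots,\xi_k$ is such a value for the prefix before it. In that case $\dim W_\xi\le T^{-k}\dim W<1$, which means $\mathrm{ev}_\xi\notin W$.

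Combine this with Proposition 5.5(2) and average over $\varphi$ and training:

$$\Pr\big[\mathrm{ev}_\xi\notin W,\ p_k\ne\bot,\ p_k(\xi_k)=h_k(\xi_k)\big]\ge0.3\cdot0.98.\tag{9}$$

**Step 4: outside $W$ the sum is unknown.** Let the *view* consist of:

- all random choices other than $\varphi$;
- the values $h_j(u)$ underlying the demonstrations;
- all evaluations of $\varphi$ used to answer queries, in training and in the one episode.

The view determines $W$, $\xi$ and $p_k$. It is obtained by adaptive linear queries to $\varphi$. Given the view, $\varphi$ is therefore uniform on the affine space consistent with the answers. The number of evaluation points is at most $N\,\mathrm{poly}(T)<T^k$.

Suppose $\mathrm{ev}_\xi\notin W$. Choose $\psi_1\in\mathcal P_k$ that is annihilated by $W$ and has $\psi_1(\xi)=1$.

Polynomials in $k$ variables of degree less than $T$ in each form a space of dimension $T^k$. Some nonzero member of this space thus vanishes at the last $k$ coordinates of every evaluation point. Since $|H|=T$, it is nonzero at some $y^*\in H^k$.

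Multiply it by the Lagrange indicator of $y^*$ on $H^k$ and rescale. This gives $\psi_2\in\mathcal P_k$ that vanishes at the same points and has $\sum_{y\in H^k}\psi_2(y)=1$.

For any $s\in\mathbb F$, adding $s\,\psi_1\otimes\psi_2$ to $\varphi$ leaves the view unchanged. It adds $s$ to

$$h_k(\xi_k)=\sum_{y\in H^k}\varphi(\xi,y).$$

So $h_k(\xi_k)$ is uniform given the view, and the probability in (9) is at most $1/q$. This is a contradiction. ∎

### A.6 Proof of Theorem 5.2

We spread each move over many steps, so that private recommendations become almost worthless.

Given a sequential binary game, let $L=\lceil2|\mathcal V|/\eta\rceil$. Its *slow version* replaces each type $v$ by types $(v,1),\dots,(v,L)$. Type $(v,i)$ moves at time $\tau(v)L+i-1$ and has payoff $g_v(\bar x)$, where

$$\bar x_v=\frac1L\sum_{i=1}^Lx_{(v,i)}.$$

These payoffs are still $\Lambda$-Lipschitz. The slow version is again a sequential binary game, with rewards scaled by $1/(\Lambda|\mathcal V|L)$.

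**Lemma A.2.** *If a mediator of the slow version has coarse gap at most $\varepsilon'=\eta/(2\Lambda|\mathcal V|^2L)$, then the law of $\bar x$ is $\eta$-obedient.*

*Proof.* For $0\le i\le L$, let $Y_{v,i}$ be the conditional expectation of $g_v(\bar x)$ given $\mu_{\tau(v)L+i}$. That distribution records all earlier play, including $x_{(v,i)}$ when $i\ge1$.

Consider the coarse deviation in which type $(v,i)$ plays 1 exactly when $Y_{v,i-1}>0$. Undoing the reward scaling, the hypothesis gives

$$\frac1L\sum_{v}\sum_{i=1}^L\mathbb E\big[(Y_{v,i-1})_+-x_{(v,i)}Y_{v,i}\big]\le\frac\eta2.\tag{10}$$

Now take $E_v$ and $y_v$ as in (1), for the process $\bar x$. They are determined by $\mu_{\tau(v)L}$, so

$$\mathbb E\big[\mathbf 1_{E_v}(y_v-x_{(v,i)})g_v(\bar x)\big]=\mathbb E\big[\mathbf 1_{E_v}(y_v-x_{(v,i)})Y_{v,i}\big]\le\mathbb E\big[(Y_{v,i})_+-x_{(v,i)}Y_{v,i}\big].$$

The inequality uses that the last integrand is nonnegative.

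Average over $i$ and sum over $v$. By telescoping, the resulting upper bound exceeds the left side of (10) by

$$\frac1L\sum_v\mathbb E\big[(Y_{v,L})_+-(Y_{v,0})_+\big]\le\frac{|\mathcal V|}{L}\le\frac\eta2.\qquad∎$$

Apply the lemma to the family of Appendix A.5 with horizon $T_0$. The slow games have horizon, number of states and $1/\varepsilon'$ all polynomial in $T_0$. One query to the original game answers one query to its slow version.

By Lemmas A.1 and A.2, no learner without demonstrations and with budget $2^{cT_0}$ reaches coarse gap $\varepsilon'$ with probability at least $1/2$ on all the slow games. Take $T_0$ to be a sufficiently small fixed power of $T$, pad with idle steps, and adjust the constants. ∎

### A.7 Proof of Theorem 5.3

Let $f$ be an instance from Fact 3.2. By Lemma 5.4 and (2), the assumed algorithm samples from an $\eta$-obedient law in time polynomial in $M$ and the descriptions of $f$ and $\varphi$. For the coarse gap, use Lemma A.2 in place of (2).

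We first build a subroutine. Given a 3-CNF formula on $m$ variables, it returns either a solution of $f$ or the number of satisfying assignments, with exponentially small error probability.

Let $\varphi$ be the product of the usual clause polynomials, and let $H=\{0,1\}$. Then $\sum_{H^m}\varphi$ is the count modulo $q$, and $d$ can be taken to be three times the number of clauses.

For a prime $q\in[M^{20},2M^{20}]$, draw $s/\eta$ independent episodes, and return any block that is a solution. If there is none, decode each episode in a random thread with random thresholds, and take the majority value of $\sum_{u\in H}p_1(u)$. Episodes with $p_1=\bot$ cast no vote. There are two cases:

- If an episode contains a solution with probability above $\eta$, one is found with probability at least $1-e^{-s}$.
- Otherwise Proposition 5.5 applies, and the majority is the count modulo $q$ with probability $1-e^{-\Omega(s)}$.

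For large $M$, the interval $[M^{20},2M^{20}]$ contains more than $m$ primes, and they can be listed in polynomial time. Repeating with $m+1$ of them determines the count by the Chinese remainder theorem. This completes the subroutine.

By Brouwer's theorem and the Lipschitz bound, $f$ has a solution on any fixed rational grid of mesh at most $\alpha/(\lambda+1)$. Whether some grid solution has a given binary prefix is an NP question, so it reduces to the satisfiability of a 3-CNF formula.

Polynomially many calls to the subroutine therefore either return a solution directly or determine one bit by bit. This solves a PPAD-hard problem in randomized polynomial time. ∎
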